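\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\mumin}{\dot\mu_{\min}}
\newcommand{\mumax}{\dot\mu_{\max}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\vol}{vol}

\title{A Short Regret Analysis of Ensemble Sampling\\ in Generalized Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

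\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the regret bound of Sun, Wang and Xu for Generalized Linear Model Ensemble Sampling (\texttt{GLM-ES}). With $K$ arms in dimension $d$, an ensemble of size $\Omega(\min\{K,d\}\log T+\log(1/\delta))$ has $T$-round regret $\tO(d^{3/2}\sqrt T+d^4)$ with probability at least $1-4\delta$. The algorithm, the assumptions and the orders of all parameters are unchanged. The existing proof bounds the probability of optimism, using a count of arm sequences for small $K$ and a theorem proved by Brownian embedding for large $K$. We show that it is enough to control the ensemble average of one Lipschitz function, and we control that average with one discrete-time supermartingale. The nonlinear link is handled by a single Taylor expansion. Only textbook results are quoted.
\end{abstract}

\section{Introduction}

In a contextual bandit, a learner repeatedly chooses among arms described by feature vectors and sees a noisy reward for the chosen arm only. A basic nonlinear model for this problem is the generalized linear model (GLM), in which a known link function maps a linear score to the mean reward \citep{filippi2010}. Ensemble sampling \citep{lu2017} explores by fitting $m$ models to independently perturbed copies of the data and following a random one in each round. Each perturbation is drawn once and then kept. This makes updates cheap, but it complicates the analysis, because the data come to depend on the very perturbations that are supposed to drive exploration.

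\citet{sun2025} proved that their algorithm \texttt{GLM-ES} nevertheless has regret $\tO(d^{3/2}\sqrt T+d^4)$ when $m$ is of order $\min\{K,d\}\log T$. Their proof shows that a constant fraction of the models stays optimistic. It derives a sufficient condition for optimism by comparing several Hessian and secant matrices, and then verifies the condition twice. For $m$ of order $K\log T$ it uses the counting argument of \citet{lee2024}. For $m$ of order $d\log T$ it quotes the exceedance theorem of \citet{janz2026}. That theorem is proved by embedding the perturbations in independent Brownian motions, and its authors report knowing no equally sharp discrete argument.

In this work, we prove the \texttt{GLM-ES} theorem without any of these results. Our contributions are the following.
\begin{itemize}[nosep,leftmargin=*]
\item We replace the probability of optimism by a one-line pathwise inequality, \eqref{eq:pathwise}. It reduces the regret bound to a lower bound on an ensemble average.
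\item We prove that ensemble averages of a Lipschitz function are nearly as large as for independent Gaussians, in all rounds and all directions (Lemma~\ref{lem:average}). The proof integrates one supermartingale over the directions. It needs no continuous time, no time grid and no covering net, and it treats both ensemble sizes at once.
\item We obtain everything needed about the nonlinear estimator by multiplying its first-order condition by two vectors (Lemma~\ref{lem:linear}).
\end{itemize}
\citet{sun2025} also have separate results on neural bandits and anytime variants, which we do not revisit.

\section{Related Work}

\paragraph{Randomized Exploration}
Frequentist analyses of Thompson sampling usually let the optimistic rounds pay for the others \citep{agrawal2013,abeille2017}, and \eqref{eq:pathwise} is a weighted form of this idea. \citet{abeille2025} avoid optimism in a different way, through the geometry of the arm set. For linear ensemble sampling, \citet{janz2024ensemble} obtained regret $\tO(d^{5/2}\sqrt T)$ for a symmetrized algorithm with order $d\log T$ models. \citet{lee2024} obtained $\tO(d^{3/2}\sqrt T)$ with order $K\log T$ models, and \citet{janz2026} did so with order $d\log T$ models. The last proof combines the Dambis--Dubins--Schwarz and Knight theorems, an Ornstein--Uhlenbeck time change, a grid in time and a net of directions. We keep its observation that, in a fixed direction, all models accumulate variance at the same rate. \citet{hwang2026} shrink the ensemble further by periodically redrawing it, and their analysis also invokes the Brownian exceedance theorem.

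\paragraph{Generalized Linear Bandits}
Expanding the likelihood equation after a warm-up phase is a standard technique \citep{li2017,kveton2020}. Variance-sensitive guarantees for randomized methods are studied by \citet{janz2024evill} and \citet{perneczky2026}. From \citet{sun2025} we take the matrix $G_t$ and the direction $H_t^{-1}X^*$ used below, as well as the idea of warming up until the linearization error is smaller than the perturbation.

\paragraph{Martingale Methods}
Completing a martingale with independent Gaussian noise up to a fixed total variance is a classical device in normal approximation \citep{bolthausen1982}. \citet{ramdas2026} recently used it to construct supermartingales for mean estimation. Integrating a supermartingale over a parameter is the method of mixtures \citep{robbins1970,abbasi2011}. Bounding such an integral from below on a shrunken copy of a convex body is the argument of \citet{blum1999} for universal portfolios. Lemma~\ref{lem:average} combines these three ideas.

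\section{Problem Setting}

The arm set $\cX\subset\RR^d$ is fixed and consists of $K$ vectors with $\|X\|_2\le1$. In round $t$ the learner pulls $X_t\in\cX$ and observes a reward $Y_t$ with conditional mean $\mu(X_t^\top\theta^*)$. The increasing link $\mu$ is known, and the unknown parameter satisfies $\|\theta^*\|_2\le S$. With $X^*\in\argmax_{X\in\cX}X^\top\theta^*$, the regret is
\[
R(T)=\sum_{t=1}^T\big(\mu(X^{*\top}\theta^*)-\mu(X_t^\top\theta^*)\big).
\]

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The dimension of the span of $\cX$ is $r$, so $r\le\min\{K,d\}$. The letter $g$ denotes a standard normal variable independent of everything else. The $\sigma$-algebra $\cF_t$ records all randomness up to the end of round $t$, and $\cF_t^-$ records all randomness up to and including the choice of $X_t$.

\section{Ensemble Sampling for Generalized Linear Model (GLM-ES)}

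We recall the reward model and the algorithm of \citet{sun2025}.

\begin{assumption}[Exponential family]\label{as:family}
Given $\cF_t^-$, the reward $Y_t$ has density $b_0(y)\exp(ya-b(a))$ with $a=X_t^\top\theta^*$. Here $b$ is the log-partition function and $\mu=\dot b$.
\end{assumption}

\paragraph{Algorithm Design}
Model $j\in[m]$ draws $Z_0^j\sim\cN(0,\sigma_R^2I_d)$ at the start and $Z_t^j\sim\cN(0,\sigma_R^2)$ at the end of each round $t$. Every draw is independent of all earlier randomness. The estimate of model $j$ after round $t$ is
\begin{equation}\label{eq:estimate}
\theta_t^j=\argmin_{\theta}\bigg\{\frac\lambda2\|\theta\|_2^2-\sum_{l=1}^t\Big((Y_l+Z_l^j)X_l^\top\theta-b(X_l^\top\theta)\Big)-\sqrt{\lambda/\mumin}\,\langle Z_0^j,\theta\rangle\bigg\},
\end{equation}
where $\mumin$ is the lower bound on $\dot\mu$ in Assumption~\ref{as:link}. In each round $t>\tau$, the learner draws $j_t$ uniformly from $[m]$, independently of $\cF_{t-1}$, and pulls $X_t\in\argmax_{X\in\cX}X^\top\theta_{t-1}^{j_t}$.

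\paragraph{Warm-up}
The first $\tau$ rounds follow a G-optimal design on the span of $\cX$. This is a distribution $\zeta$ on $\cX$ minimizing $\max_{X\in\cX}\|X\|^2_{V(\zeta)^{-1}}$, where $V(\zeta)=\sum_X\zeta(X)XX^\top$. By the Kiefer--Wolfowitz theorem \citep[Theorem~21.1]{lattimore2020}, the minimum equals $r$, and $\zeta$ can be taken to have $p\le2d^2$ support points. Their weights $\zeta_1,\dots,\zeta_p$ are converted to pull counts by the rounding rule of \citet[Chapter~12]{pukelsheim2006}. Start from $N_i=\lceil(\tau-p/2)\zeta_i\rceil$. While the total is below $\tau$, add one to a count minimizing $(N_i-1)/\zeta_i$. While it is above $\tau$, subtract one from a count maximizing this ratio.

\section{Theoretical Analysis}

The conditions on the link are also those of \citet{sun2025}.

\begin{assumption}[Bounded derivative and self-concordance]\label{as:link}
For all $a\in\RR$, we have $0<\mumin\le\dot\mu(a)\le\mumax$ and $|\ddot\mu(a)|\le M\dot\mu(a)$.
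\end{assumption}

We state their theorem with explicit constants. It is proved in Appendices~\ref{app:regret} and~\ref{app:lemmas}.

\begin{theorem}[Regret Bound for \texttt{GLM-ES}]\label{thm:main}
Let Assumptions~\ref{as:family} and~\ref{as:link} hold. Fix $\delta\in(0,1]$ and $T\ge2$, and put $\beta=\sqrt{2d\log(T+2)+4\log(T/\delta)}$. Run \texttt{GLM-ES} with $\lambda\ge\mumin$ and
\begin{align}
m&\ge1600\big(2r\log(240T)+\log(2/\delta)\big),\label{eq:m}\\
\sigma_R&\ge30\big(\sqrt{\mumax}\,\beta+\sqrt{\lambda\mumin}\,S\big),\label{eq:sigma}\\
\tau&\ge4d^2\vee2d\big(60M\mumax\sigma_R\beta^2/\mumin^2\big)^2.\label{eq:tau}
\end{align}
Then, with probability at least $1-4\delta$,
\begin{equation}\label{eq:bound}
R(T)\le7\,\frac{\mumax}{\mumin}\,\sigma_R\beta^2\sqrt T+2S\mumax\tau.
\end{equation}
In particular, for $\lambda=1\vee\mumin\vee d\vee\log(1/\delta)$, the conditions are met with
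\[
m=\Omega\big(\min\{K,d\}\log T+\log(1/\delta)\big),\quad
\sigma_R=\Theta\big((d\log T)^{1/2}\big),\quad
\tau=\Theta\big(d^4(\log T)^3\big),
\]
and then $R(T)=\tO(d^{3/2}\sqrt T+d^4)$.
\end{theorem}

\begin{remark}
As in the original statement, the orders of $\sigma_R$ and $\tau$ treat $S$, $M$, $\mumin$, $\mumax$ and $\delta$ as fixed. They hold uniformly in $\delta$ as long as $\log(1/\delta)=\mathcal O(d\log T)$. The constants in \eqref{eq:m} are absolute, and \eqref{eq:bound} does not grow with $m$.
\end{remark}

\begin{remark}[Idea of the proof]
Consider a model's error in the score of the optimal arm. An underestimate may cause regret. An overestimate forces at least as large an overestimate at the arm that the model plays, and errors at played arms have a small sum. It is therefore enough that, on average over the ensemble, twice the overestimate outweighs the underestimate. In other words, $\varphi(z)=\max\{z,2z\}$ should have a nonnegative average over the errors. This holds with room to spare for centered Gaussian errors, and Lemma~\ref{lem:average} transfers it to the ensemble.
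\end{remark}

\begin{remark}[Quoted results]
Besides the Kiefer--Wolfowitz theorem, we use the inequalities of Ville and Azuma--Hoeffding and the standard self-normalized bound (Lemma~\ref{lem:selfnorm}). The existing proof relies on these as well, on Ville's inequality through the self-normalized bound. We do not need its unperturbed estimator, its Bernstein-type confidence bound, its secant matrices, its least favorable parameter, or either of its optimism lemmas.
\end{remark}

\section{Conclusion}

We derived the regret bound of \texttt{GLM-ES} from a pathwise inequality, a Taylor expansion and a uniform lower bound on ensemble averages. The last of these holds for any rule that picks each arm before the next perturbations are drawn. It also gives a discrete-time proof of the exceedance bound behind the sharp analysis of linear ensemble sampling (Remark~\ref{rem:exceed}).

\appendix

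\section{Proof of Regret Bound of GLM-ES}\label{app:regret}

Section~\ref{app:prelim} fixes notation, Section~\ref{app:statements} states four lemmas, and Section~\ref{app:analysis} deduces Theorem~\ref{thm:main}. The lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Preliminary Analysis}\label{app:prelim}

Let $\Delta_t=(X^*-X_t)^\top\theta^*\in[0,2S]$, so that $R(T)\le\mumax\sum_{t\le T}\Delta_t$. The bound \eqref{eq:bound} is trivial if $T\le\tau$ or $r=0$. We therefore assume $T>\tau$ and $r\ge1$, which gives $r\le T$ and $\beta\ge2$.

The objective in \eqref{eq:estimate} splits into a part on the span of $\cX$ and a part on its orthogonal complement, and only the first affects the scores of the arms. We project $\theta^*$, $\theta_t^j$ and $Z_0^j$ onto the span and work in $\RR^r$ from now on. The projected $Z_0^j$ has law $\cN(0,\sigma_R^2I_r)$.

Put $\eta_l^j=Z_l^j/\sigma_R$ for $l\ge1$. We regard the initial perturbation as $r$ artificial rounds $l=1-r,\dots,0$. In these rounds $X_l$ runs through the standard basis multiplied by $\sqrt{\lambda/\mumin}$, and $\eta_l^j$ runs through the coordinates of $Z_0^j/\sigma_R$. In every round, real or artificial, $\eta_l^1,\dots,\eta_l^m$ are then independent standard normals given $\cF_l^-$. Define
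\[
G_t=\sum_{l=1-r}^tX_lX_l^\top,\qquad
W_t^j=\sum_{l=1-r}^t\eta_l^jX_l,\qquad
\xi_t=\sum_{l=1}^t\big(Y_l-\mu(X_l^\top\theta^*)\big)X_l-\lambda\theta^*.
\]
Since $G_0=(\lambda/\mumin)I$ and $\lambda\ge\mumin$,
\begin{equation}\label{eq:growth}
I\preceq G_0\preceq G_t\preceq(T+1)G_0\qquad(0\le t\le T).
\end{equation}
Finally, let $H_t=\lambda I+\sum_{l=1}^t\dot\mu(X_l^\top\theta^*)X_lX_l^\top$, and write
\[
H_t^{-1}X^*=w_tu_t\quad\text{with } w_t\ge0,\ \|u_t\|_{G_t}=1.
\]
Both $w_t$ and $u_t$ are $\cF_t$-measurable (if $X^*=0$, normalize any fixed nonzero vector to get $u_t$). From $H_t\succeq\mumin G_t$ we get $\mumin w_t\le w_tu_t^\top H_tu_t=u_t^\top X^*\le1$.

\subsection{Technical Lemmas}\label{app:statements}

The first two lemmas are routine.

\begin{lemma}[Warm-up]\label{lem:warm}
For all $t\ge\tau$ and $X\in\cX$, we have $\|X\|_{G_t^{-1}}^2\le2d/\tau$.
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
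With probability at least $1-2\delta$, for all $\tau<t\le T$,
\[
\|\xi_{t-1}\|_{G_{t-1}^{-1}}\le\sigma_R/30\qquad\text{and}\qquad\|W_{t-1}^{j_t}\|_{G_{t-1}^{-1}}\le\beta.
\]
\end{lemma}

The third lemma removes the nonlinearity. Let $\gamma=2\sigma_R\beta/\mumin$.

\begin{lemma}[Linearization]\label{lem:linear}
Let $t\ge\tau$ and $j\in[m]$. If $\|\xi_t\|_{G_t^{-1}}\le\sigma_R/30$ and $\|W_t^j\|_{G_t^{-1}}\le\beta$, then
\[
\|\theta_t^j-\theta^*\|_{G_t}\le\gamma\qquad\text{and}\qquad
X^{*\top}(\theta_t^j-\theta^*)\ge\sigma_Rw_t\big(u_t^\top W_t^j-\tfrac1{15}\big).
\]
\end{lemma}

The fourth lemma handles the dependence between the arms and the stored perturbations.

\begin{lemma}[Ensemble Averages]\label{lem:average}
Let $f:\RR\to\RR$ be $1$-Lipschitz, let $\varepsilon\in(0,1]$, and put $n=T+r$. Suppose that $\varepsilon^2m\ge2r\log(3n/\varepsilon)+\log(2/\delta)$. With probability at least $1-\delta$, for all $0\le t\le T$ and all $u$ with $\|u\|_{G_t}=1$,
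\[
\frac1m\sum_{j=1}^mf(u^\top W_t^j)\ge\EE f(g)-4\varepsilon.
\]
\end{lemma}

\subsection{Regret Analysis}\label{app:analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varphi(z)=\max\{z,2z\}=z+z_+$. This function is positively homogeneous and has slopes $1$ and $2$. Let $\psi(z)$ be $\varphi$ evaluated at $z$ clipped to $[-\beta,\beta]$. Then $\psi$ is $2$-Lipschitz with values in $[-\beta,2\beta]$. By symmetry of $g$ and since $\beta\ge2$,
\[
\EE\psi(g)=\EE\min\{g_+,\beta\}\ge\int_0^2\frac{xe^{-x^2/2}}{\sqrt{2\pi}}\,dx=\frac{1-e^{-2}}{\sqrt{2\pi}}>\frac13.
\]
For $\tau<t\le T$, put $q_t=\theta_{t-1}^{j_t}-\theta^*$ and $z_t=u_{t-1}^\top W_{t-1}^{j_t}$. We work on the event of Lemma~\ref{lem:conc} and on the event of Lemma~\ref{lem:average} for $f=\psi/2$ and $\varepsilon=1/40$. The hypothesis of the latter follows from \eqref{eq:m} and $n\le2T$. It gives
\begin{equation}\label{eq:mean}
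\bar\psi_t:=\EE[\psi(z_t)\mid\cF_{t-1}]=\frac1m\sum_{j=1}^m\psi(u_{t-1}^\top W_{t-1}^j)\ge\frac13-\frac15=\frac2{15}.
\end{equation}

Since $X_t$ is greedy for $\theta^*+q_t$, we have $\Delta_t+X^{*\top}q_t\le X_t^\top q_t$. As $\Delta_t\ge0$ and $\varphi$ has slope at least $1$,
\begin{equation}\label{eq:pathwise}
\Delta_t\le\varphi(X_t^\top q_t)-\varphi(X^{*\top}q_t).
\end{equation}
By Lemma~\ref{lem:linear}, $\varphi(X_t^\top q_t)\le2\gamma\|X_t\|_{G_{t-1}^{-1}}$. Also $|z_t|\le\beta$ by Cauchy--Schwarz, so $\varphi(z_t)=\psi(z_t)$. Hence Lemma~\ref{lem:linear} and \eqref{eq:mean} give
\[
\varphi(X^{*\top}q_t)\ge\sigma_Rw_{t-1}\big(\varphi(z_t)-\tfrac2{15}\big)\ge\sigma_Rw_{t-1}\big(\psi(z_t)-\bar\psi_t\big).
\]
Summing \eqref{eq:pathwise}, we obtain
\begin{equation}\label{eq:sums}
\sum_{t=\tau+1}^T\Delta_t\le2\gamma\sum_{t=\tau+1}^T\|X_t\|_{G_{t-1}^{-1}}+\sum_{t=\tau+1}^T\sigma_Rw_{t-1}\big(\bar\psi_t-\psi(z_t)\big).
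\end{equation}

For the first sum we use the usual elliptical potential argument. By \eqref{eq:growth}, the bound $x\le2\log(1+x)$ on $[0,1]$ and the matrix determinant lemma,
\[
\sum_{t=1}^T\|X_t\|^2_{G_{t-1}^{-1}}\le2\log\frac{\det G_T}{\det G_0}\le2r\log(T+1)\le\beta^2.
\]
So the first term on the right of \eqref{eq:sums} is at most $2\gamma\beta\sqrt T$. The summands of the second term are martingale differences on the whole probability space, with absolute value at most $3\sigma_R\beta/\mumin=\frac32\gamma$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta$ their sum is at most $\frac32\gamma\sqrt{2T\log(1/\delta)}\le\frac32\gamma\beta\sqrt T$.

The three events together have probability at least $1-4\delta$. On their intersection, $\sum_{t\le T}\Delta_t\le2S\tau+\frac72\gamma\beta\sqrt T$, which gives \eqref{eq:bound}. The stated orders follow from $\beta^2=\Theta(d\log T)$ and $1\vee\mumin\vee d\vee\log(1/\delta)\le\mumin\vee\beta^2$.
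\end{proof}

\section{Proof of Technical Lemmas in GLM-ES}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:warm} (Warm-up)}

The bound $N_i\ge(\tau-p)\zeta_i$ holds at the start of the rounding and survives every increment. It also survives a decrement, because the largest of the ratios $(N_i-1)/\zeta_i$ is at least their $\zeta$-average $\sum_k(N_k-1)>\tau-p$. Since $\tau\ge2p$, we get $G_t\succeq\frac\tau2V(\zeta)$ for $t\ge\tau$. The claim follows from $\max_X\|X\|^2_{V(\zeta)^{-1}}=r\le d$. \qed

\subsection{Proof of Lemma~\ref{lem:conc} (Concentration)}

We apply the following standard bound twice, both times with $V=G_0$.

\begin{lemma}[Theorem 1 of \citealp{abbasi2011}]\label{lem:selfnorm}
With respect to some filtration, let $(x_l)$ be predictable vectors and let $(y_l)$ be adapted, conditionally $\sigma$-sub-Gaussian scalars. Fix $V\succ0$ and put $V_t=V+\sum_{l\le t}x_lx_l^\top$. With probability at least $1-\alpha$, for all $t$,
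\[
\Big\|\sum_{l\le t}y_lx_l\Big\|^2_{V_t^{-1}}\le\sigma^2\Big(\log\frac{\det V_t}{\det V}+2\log\frac1\alpha\Big).
\]
\end{lemma}

With $a=X_t^\top\theta^*$, the conditional cumulant generating function of $Y_t-\mu(a)$ is $b(a+s)-b(a)-s\dot b(a)\le\mumax s^2/2$. Apply Lemma~\ref{lem:selfnorm} to the real rounds, so that $V_t=G_t$. By \eqref{eq:growth} and \eqref{eq:sigma}, with probability at least $1-\delta$,
\[
\|\xi_t\|_{G_t^{-1}}\le\sqrt{\mumax}\,\beta+\lambda\|\theta^*\|_{G_0^{-1}}\le\sqrt{\mumax}\,\beta+\sqrt{\lambda\mumin}\,S\le\sigma_R/30\qquad(0\le t\le T).
\]

Next fix $j$ and apply Lemma~\ref{lem:selfnorm} to $(\eta_l^j)_{l\ge1-r}$. Now $V_t=G_0+G_t$, which is at most $2G_t$ and at most $(T+2)G_0$. With probability at least $1-\delta/T$,
\[
\|W_t^j\|^2_{G_t^{-1}}\le2\big(r\log(T+2)+2\log(T/\delta)\big)\le\beta^2\qquad(0\le t\le T).
\]
Since $j_t$ is independent of $\cF_{t-1}$, the bound on $W_{t-1}^{j_t}$ fails with probability at most $\delta/T$ in each round. A union bound over the rounds finishes the proof. \qed

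\subsection{Proof of Lemma~\ref{lem:linear} (Linearization)}

With $q=\theta_t^j-\theta^*$, the first-order condition of the strongly convex problem \eqref{eq:estimate} is
\begin{equation}\label{eq:foc}
\lambda q+\sum_{l=1}^t\big(\mu(X_l^\top\theta^*+X_l^\top q)-\mu(X_l^\top\theta^*)\big)X_l=\xi_t+\sigma_RW_t^j.
\end{equation}
Multiply \eqref{eq:foc} by $q^\top$. Since $\dot\mu\ge\mumin$, we get $\mumin\|q\|_{G_t}^2\le\|q\|_{G_t}(\sigma_R/30+\sigma_R\beta)$, so $\|q\|_{G_t}\le\gamma$.

Now multiply \eqref{eq:foc} by $u_t^\top$ and expand $\mu$ to first order, using $|\ddot\mu|\le M\mumax$. Lemma~\ref{lem:warm} gives $|u_t^\top X_l|\le\sqrt{2d/\tau}$ for $l\ge1$, so
\begin{align*}
u_t^\top H_tq&\ge u_t^\top(\xi_t+\sigma_RW_t^j)-\frac{M\mumax}2\sum_{l=1}^t|u_t^\top X_l|\,(X_l^\top q)^2\\
&\ge\sigma_Ru_t^\top W_t^j-\frac{\sigma_R}{30}-\frac{M\mumax}2\sqrt{\frac{2d}\tau}\,\gamma^2.
\end{align*}
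By \eqref{eq:tau}, the last term subtracted is at most $\sigma_R/30$. It remains to note that $X^{*\top}q=w_tu_t^\top H_tq$. \qed

\subsection{Proof of Lemma~\ref{lem:average} (Ensemble Averages)}

Subtracting a constant from $f$, we may assume $\EE f(g)=0$. Let $B_t=\{v\in\RR^r:\|v\|_{G_t}\le1\}$.

\paragraph{A supermartingale.}
For $z\in\RR$ and $a\ge0$, define
\[
Q(z,a)=\begin{cases}\EE\exp\big(-\varepsilon f(z+\sqrt{1-a}\,g)\big),&a\le1,\\0,&a>1,\end{cases}
\qquad
L_t(v)=\prod_{j=1}^mQ\big(v^\top W_t^j,\|v\|_{G_t}^2\big).
\]
For every $c\in\RR$ we have $\EE Q(z+cg,a+c^2)\le Q(z,a)$. Indeed, the left side is zero if $a+c^2>1$. Otherwise the two sides are equal, because a sum of independent centered normals with variances $c^2$ and $1-a-c^2$ is normal with variance $1-a$.

Fix $v$. In round $t$, the arguments of the $j$th factor change by $c\eta_t^j$ and $c^2$, where $c=v^\top X_t$ is $\cF_t^-$-measurable. Given $\cF_t^-$, the $\eta_t^j$ are independent standard normals. Hence $(L_t(v))_{t\ge-r}$ is a nonnegative supermartingale, starting from $Q(0,0)^m$. If $g'$ is an independent copy of $g$, Jensen's inequality and symmetry give
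\[
Q(0,0)\le\EE e^{\varepsilon(f(g')-f(g))}=\EE\cosh\big(\varepsilon(f(g')-f(g))\big)\le\EE\cosh\big(\varepsilon(g'-g)\big)=e^{\varepsilon^2}.
\]

\paragraph{Two events.}
By Tonelli's theorem, $(\int_{\RR^r}L_t(v)\,dv)_{t\ge0}$ is also a nonnegative supermartingale. Its initial mean is at most $e^{\varepsilon^2m}\vol(B_0)$, since $L_0$ vanishes outside $B_0$. Ville's inequality says that a nonnegative supermartingale ever exceeds $x$ times its initial mean with probability at most $1/x$. So, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:ville}
\int_{\RR^r}L_t(v)\,dv\le\frac2\delta\,e^{\varepsilon^2m}\vol(B_0)\qquad(0\le t\le T).
\end{equation}
We also need a crude bound on the perturbations. Since $\EE e^{|g|}\le2\sqrt e\le e^2$, Markov's inequality shows that the sum of all $nm$ variables $|\eta_l^j|$ exceeds $3nm$ with probability at most $e^{-nm}\le\delta/2$. For $l\le t$ we have $X_lX_l^\top\preceq G_t$, that is, $\|X_l\|_{G_t^{-1}}\le1$. So, with probability at least $1-\delta/2$,
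\begin{equation}\label{eq:crude}
\sum_{j=1}^m\|W_t^j\|_{G_t^{-1}}\le3nm\qquad(0\le t\le T).
\end{equation}

\paragraph{From the integral to every direction.}
Assume \eqref{eq:ville} and \eqref{eq:crude}. The rest of the proof is deterministic. Take any $t$ and any $u$ with $\|u\|_{G_t}=1$, and put
\[
A=\sum_{j=1}^mf(u^\top W_t^j),\qquad s=\frac{\varepsilon^2}{6n},\qquad U=(1-s)u+sB_t.
\]
By convexity $U\subseteq B_t$. Each $v\in U$ satisfies $\|v-u\|_{G_t}\le2s$, and therefore $0\le1-\|v\|_{G_t}^2\le4s$. Jensen's inequality, the Lipschitz property, $\EE|g|\le1$ and \eqref{eq:crude} give
\[
-\frac1\varepsilon\log L_t(v)\le\sum_{j=1}^m\Big(f(u^\top W_t^j)+2s\|W_t^j\|_{G_t^{-1}}+2\sqrt s\Big)\le A+(6sn+2\sqrt s)m\le A+2\varepsilon m.
\]
By \eqref{eq:growth}, $\vol(U)=s^r\vol(B_t)\ge(s/\sqrt n)^r\vol(B_0)\ge(\varepsilon/(3n))^{2r}\vol(B_0)$. Restricting the integral in \eqref{eq:ville} to $U$ and taking logarithms, we obtain
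\[
-\varepsilon A-2\varepsilon^2m\le\varepsilon^2m+2r\log(3n/\varepsilon)+\log(2/\delta)\le2\varepsilon^2m.
\]
Thus $A\ge-4\varepsilon m$, as claimed. \qed

\begin{remark}[Exceedance frequencies]\label{rem:exceed}
This consequence is not needed above. The function $f(z)=\min\{(z-1/40)_+,1\}$ lies below the indicator of $\{z\ge1/40\}$ and has $\EE f(g)>0.3$. Take $\varepsilon=1/20$ and $m\ge400(2r\log(60n)+\log(2/\delta))$. Then, with probability at least $1-\delta$, in every round and for every $u$, at least a tenth of the models satisfy $u^\top W_t^j\ge\|u\|_{G_t}/40$. This is the conclusion of the exceedance bound of \citet{janz2026}.
\end{remark}

\end{document}
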